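# Prescribed multipliers for Lipschitz marginal functions: the polynomial case.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allali bounds the approximate subdifferential of a locally Lipschitz marginal function by limits of multipliers along minimizing nets. We prove a converse for polynomial data. Let $m$ be a locally Lipschitz semialgebraic function on $\mathbb R^n$, and let $\Lambda$ be a multifunction with closed semialgebraic graph which contains the Clarke subdifferential of $m$. Then some unconstrained polynomial program in $n+2$ decision variables has value $m$ and has exactly $\Lambda$ as its limiting multipliers. Fewer variables are never enough when $\Lambda$ has bounded values and its graph has an interior point.

**Key words.** marginal function, approximate subdifferential, unattained infimum, polynomial optimization.

**AMS Subject Classifications.** 49J52, 90C31, 14P10.

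**Abbreviated title.** Prescribed multipliers

## Introduction.

If the infimum defining a marginal function is not attained, there is no optimal solution at which to compute multipliers. Allali [1] uses minimizing nets instead, and bounds the approximate subdifferential of a locally Lipschitz marginal function by the limits of multipliers along them. We ask how far this bound can be improved for very regular data, namely for

$$m(x):=\inf\{p(x,y):y\in\mathbb R^k\},\qquad x\in\mathbb R^n,$$

where $p$ is a polynomial and $m$ is finite and locally Lipschitz. The bound then reads $\partial_Am(x)\subset\Lambda_p(x)$, where $\Lambda_p(x)$ collects the limits of $\nabla_xp$ along asymptotically stationary minimizing sequences.

Where $m$ is differentiable, bounded sequences produce only $\nabla m(x)$. We show that with unbounded sequences $m$ and $\Lambda_p$ can be prescribed together. It suffices that both be semialgebraic, that $m$ be locally Lipschitz, and that the multifunction have closed graph and contain the Clarke subdifferential of $m$ (Theorem 2.1). The construction uses $k=n+2$, and a lower bound shows that this number is optimal (Theorem 2.2). So, for convex-valued multifunctions or Clarke regular functions, Allali's inclusion is the only relation between $m$ and $\Lambda_p$, apart from closedness and semialgebraicity.

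We do not decide which multifunctions occur among those that contain the approximate subdifferential but not the Clarke subdifferential.

## 1. Preliminaries

Throughout, $n,k\ge1$, $|\cdot|$ is the Euclidean or operator norm, and $|h|_1:=|h|+|Dh|$, taken pointwise. The graph of a multifunction $\Lambda$ is $Gr\Lambda$. For $m$ locally Lipschitz on $\mathbb R^n$, the approximate subdifferential $\partial_Am(x)$ consists of the limits of Fréchet subgradients at points tending to $x$. Its convex hull is the Clarke subdifferential $\partial_Cm(x)$, whose support function is the Clarke derivative $m^\circ(x;\cdot)$ (see [13]).

We use the following facts from [3, Chapters 2 and 9], together with the Tarski–Seidenberg theorem and stratifications. Semialgebraic maps do not raise dimension. A nonempty semialgebraic set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$. An open semialgebraic set is a finite union of sets given by finitely many strict polynomial inequalities.

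For $\zeta\in\mathbb R^d$ put $\Omega=\Omega(\zeta):=2+|\zeta|^2$. A *tolerance* is a function $\Omega^{-N}$ with $N\ge1$ an integer, and "small enough" means that $N$ is large enough. Semialgebraic functions of one variable grow polynomially. Taking suprema over balls gives (G1) below, and (G2) follows by applying (G1) to the reciprocal of an admissible radius.

**(G1)** A locally bounded semialgebraic function on $\mathbb R^d$ is bounded in modulus by a power of $\Omega$.

**(G2)** A semialgebraic neighborhood of $\mathbb R^d\times\{0\}$ in $\mathbb R^d\times\mathbb R^l$ contains $\{(\zeta,u):|u|\le\varepsilon(\zeta)\}$ for some tolerance $\varepsilon$.

A Nash function is a $C^\infty$ semialgebraic function. We need two theorems about such functions.

**(S)** (Shiota [14, Theorem II.4.1].) If $g$ is $C^1$ and semialgebraic on $\mathbb R^d$ and $\varepsilon$ is a tolerance, there is a Nash function $h$ with $|g-h|_1<\varepsilon$.

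**(AM)** (Artin–Mazur, see [3, Section 8.4].) A Nash function on $\mathbb R^d$ is a coordinate of a Nash map $\sigma$ whose graph is open in a nonsingular algebraic set. Taking generators of the ideal of that set, one gets a polynomial map $H(\zeta,v)$ such that $H=0$ and $D_vH$ is injective at every point $(\zeta,\sigma(\zeta))$.

To save variables we need approximations whose equations are triangular. A *chain* is a list of polynomials $P_j(\zeta,v_1,\dots,v_j)$, $1\le j\le\ell$, whose common real zero set $V$ has two properties:

- $V$ is a nonempty finite disjoint union of graphs of Nash maps $\mathbb R^d\to\mathbb R^\ell$, called the *sheets*;
- no $\partial P_j/\partial v_j$ vanishes anywhere on $V$.

Let $\mathcal T$ be the set of functions $\tau$ on $\mathbb R^d$ for which there are a chain and a polynomial $Q$ with $Q(\zeta,v)=\tau(\zeta)$ on all of $V$. Chains in disjoint sets of variables can be juxtaposed. Hence finitely many elements of $\mathcal T$ can be represented on one chain, and $\mathcal T$ is a ring of Nash functions containing the polynomials. It has the following further property.

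**(R)** Let $P,Q_1,\dots,Q_l\in\mathcal T[v]$. Suppose that for each $\zeta$ exactly one $v=g(\zeta)$ satisfies $P=0$ and all $Q_i>0$, and that it is a simple root of $P$. Then $g\in\mathcal T$.

Indeed, $g$ is smooth by the implicit function theorem, and one appends the equations $P=0$ and $u_i^2Q_i=1$ to a chain for the coefficients. In particular $\mathcal T$ contains the inverses of its nowhere vanishing elements and the square roots of its positive elements.

The next proposition adapts the approximation theorems of Efroymson [5] and Shiota to $\mathcal T$. The functions $r_j$ in its proof are the virtual roots of González-Vega, Lombardi and Mahé [7].

**1.1 Proposition.** Let $g:\mathbb R^d\to\mathbb R$ be semialgebraic and let $\varepsilon$ be a tolerance.

i) If $g$ is continuous, then $|g-\tau|<\varepsilon$ for some $\tau\in\mathcal T$.

ii) If $g$ is $C^1$, then $|g-\tau|_1<\varepsilon$ for some $\tau\in\mathcal T$.

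*Proof.* Let $\mathcal C$ be the set of continuous semialgebraic functions that satisfy i) for every tolerance. By (G1), $\mathcal C$ is a ring which contains the inverses of its nowhere vanishing elements. Approximating $|\tau|$ by $\sqrt{\tau^2+\varepsilon^2}$ shows that it is also stable under max and min.

*Step 1.* Let $P(\zeta,v)$ be a polynomial, monic of degree $D\ge1$ in $v$. We claim that there are $r_1\le\dots\le r_D$ in $\mathcal C$ such that

$$(-1)^{D-j}P>0\quad\text{on }(r_j,r_{j+1}),\qquad 0\le j\le D,$$

where $r_0=-\infty$ and $r_{D+1}=+\infty$. Every real root of $P$ is then one of the $r_j$.

The case $D=1$ is clear. For $D\ge2$, let $\alpha_1\le\dots\le\alpha_{D-1}$ be given by induction for $\partial_vP/D$. Let $\alpha_D=-\alpha_0$ be a power of $\Omega$ exceeding the moduli of these functions and of the real roots of $P$. Fix $1\le j\le D$ and put $\alpha=\alpha_{j-1}$, $\beta=\alpha_j$ and $\Pi=(-1)^{D-j}P$. Then $\partial_v\Pi>0$ on $(\alpha,\beta)$. Define $r_j$ as the unique $v\in[\alpha,\beta]$ such that

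$$v>\alpha\Rightarrow\Pi(v)\le0,\qquad v<\beta\Rightarrow\Pi(v)\ge0. \tag{1.1}$$

These conditions are closed, so $r_j$ is continuous. The required signs follow from monotonicity.

To see that $r_j\in\mathcal C$, take tolerances $\lambda,\gamma$ and functions $a,b\in\mathcal T$ with $\alpha-\gamma<a<\alpha$ and $\beta<b<\beta+\gamma$. Consider on $(a,b)$ the equation

$$\Pi(v)+\frac{\lambda}{b-v}-\frac{\lambda}{v-a}=0. \tag{1.2}$$

Its left side runs from $-\infty$ to $+\infty$. The derivative is positive on $(\alpha,\beta)$, and on the rest of $(a,b)$ it is at least $\partial_v\Pi+\lambda/\gamma^2$. By (G1) it is therefore positive throughout if $\gamma$ is small enough relative to $\lambda$. After clearing denominators, (R) shows that the solution belongs to $\mathcal T$.

Now let $\zeta$ converge while the numbers $\lambda$, $a-\alpha$ and $b-\beta$ tend to $0$. Any limit $v$ of solutions of (1.2) lies in $[\alpha,\beta]$ and satisfies (1.1). For instance, if $v>\alpha$, the last term of (1.2) tends to $0$, which gives $\Pi(v)\le0$. By (G2), the solution is thus within any prescribed tolerance of $r_j$ when $\lambda$ and $\gamma$ are small enough. This proves the claim.

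*Step 2.* Let $g$ be continuous. Stratify $\mathbb R^d$ so that, on each stratum $S$, $g$ is a root of a polynomial in $v$ whose coefficients are polynomials in $\zeta$ and whose leading coefficient $c$ has no zero on $S$. Then $cg$ is a root of a monic polynomial on $S$. So at each point of $S$ it equals one of finitely many functions $r_j\in\mathcal C$.

We construct finitely many $g_i\in\mathcal C$ such that the open sets $U_i=\{|g-g_i|<\varepsilon\}$ cover $\mathbb R^d$, treating the strata in order of increasing dimension. When we reach $S$, its frontier is already covered, so the uncovered part $S'$ of $S$ is closed. By (G1), $c^2\ge\Omega^{-N}$ on $S'$ for some $N$. At each point of $S'$, $g$ therefore equals one of the functions $r_jc/\max(c^2,\Omega^{-N})\in\mathcal C$. We add these functions to the list.

Each $U_i$ is open and semialgebraic. Taking maxima and minima of polynomials, we find $\varphi_i\in\mathcal C$ with $\varphi_i\ge0$ and $U_i=\{\varphi_i>0\}$. The function $\sum\varphi_ig_i/\sum\varphi_i$ belongs to $\mathcal C$ and is within $\varepsilon$ of $g$. Since $\varepsilon$ is arbitrary, i) follows.

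*Step 3.* For ii), we may assume by (S) that $g$ is Nash. Take $\sigma$ and $H$ from (AM), put $J=D_vH$, and consider the Gauss–Newton map

$$\mathcal N(\zeta,v)=v-(J^TJ)^{-1}J^TH.$$

The error $R(\zeta,u)=\mathcal N(\zeta,\sigma(\zeta)+u)-\sigma(\zeta)$ is smooth near $u=0$, and $R$ and $D_uR$ vanish at $u=0$. By (G2) there is a tolerance $\gamma$ such that, for $|u|\le\gamma$, the matrix $J^TJ$ is invertible at $(\zeta,\sigma+u)$ and

$$|R|+|D_\zeta R|\le|u|/\Omega,\qquad |D_uR|\le1/\Omega.$$

By i), choose $v^0$ with coordinates in $\mathcal T$ and $|v^0-\sigma|\le\gamma$. The iterates $v^{j+1}=\mathcal N(\zeta,v^j)$ have coordinates in $\mathcal T$, and they satisfy $|v^{j+1}-\sigma|_1\le|v^j-\sigma|_1/\Omega$. By (G1), $|v^0-\sigma|_1$ is bounded by a power of $\Omega$. So $|v^j-\sigma|_1<\varepsilon$ for large $j$. ∎

We now encode a whole chain, together with one free variable, in a single variable. The substitution iterates the device behind the classical polynomial $(st-1)^2+s^2$, which also appears in the work of Fernando and Ueno [6] on polynomial images.

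**1.2 Proposition.** Let $f(\zeta,w)$ be a polynomial in $w\in\mathbb R$ whose coefficients are $C^1$ semialgebraic functions on $\mathbb R^d$. Let $U$ be a continuous semialgebraic function such that $f(\zeta,w)\ge U(\zeta)+1$ whenever $|w|\ge\Omega$. Let $\varepsilon$ be a tolerance. Then there are a polynomial $p(\zeta,s)$, $s\in\mathbb R$, and a nonempty finite family of smooth functions $s_i$ on $W=\{(\zeta,w):|w|<\Omega\}$ such that, with $p_i(\zeta,w):=p(\zeta,s_i(\zeta,w))$,

i) $|p_i-f|_1\le\varepsilon$, $|Ds_i|\le\varepsilon$ and $\partial_ws_i\ne0$ on $W$;

ii) if $p(\zeta,s)<U(\zeta)$, then $s=s_i(\zeta,w)$ for some $i$ and some $w$ with $|w|<\Omega$.

*Proof.* By Proposition 1.1, there is $\tilde f\in\mathcal T[w]$ with $|\tilde f-f|_1\le\varepsilon/3$ for $|w|\le\Omega^3$. Choose a chain $P_1,\dots,P_\ell$ with sheets $\sigma^i$, and a polynomial $q$, such that $q(\zeta,\sigma^i(\zeta),w)=\tilde f(\zeta,w)$ for all $i$. After replacing $v$ by $\Omega^Nv$ in $q$ and in the chain, we may assume that $|\sigma^i|\le1/(4\Omega)$.

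For integers $K$ and $e$, define polynomials in $(\zeta,s)$ by

$$v_1=\Omega^Ks,\qquad v_{j+1}=\Omega^KP_j(\zeta,v_1,\dots,v_j)\quad(1\le j\le\ell). \tag{1.3}$$

Write $v=(v_1,\dots,v_\ell)$ and $u=v_{\ell+1}$, and put

$$T=\Omega\,(|v|^2+u^2),\qquad p=q(\zeta,v,\Omega^3u)+T^e.$$

If $|v|^2+u^2\ge1$, then $T\ge2$, and $T$ bounds $\Omega$, $|v|$ and $|u|$. So for all large $e$, independently of $K$, we have $T^e\ge|q|+|U|$ in this region. Thus

$$p<U\ \Longrightarrow\ |v|^2+u^2<1. \tag{1.4}$$

Next regard $\zeta$, $u\in[-1,1]$ and $\mu\in\mathbb R$ as parameters in the system

$$P_j(\zeta,v_1,\dots,v_j)=\mu v_{j+1}\quad(1\le j\le\ell),\qquad v_{\ell+1}=u.$$

For $\mu=0$ its solutions are the $\sigma^i(\zeta)$, and its Jacobian in $v$ is triangular and invertible there. Apply the implicit function theorem, compactness and (G2). For $|\mu|$ at most some tolerance, the solutions in the closed unit ball are given by smooth semialgebraic maps $\sigma^i(\zeta,u,\mu)$, one for each sheet, with $\sigma^i(\zeta,u,0)=\sigma^i(\zeta)$. By (G1), their first and second derivatives are bounded by a power of $\Omega$. For large $K$ and $|w|\le\Omega^3$ put

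$$v^i(\zeta,w)=\sigma^i(\zeta,w/\Omega^3,\Omega^{-K}),\qquad s_i=\Omega^{-K}v_1^i.$$

By the mean value theorem in $\mu$, the quantities $|v^i-\sigma^i|_1$ and $|Ds_i|$ are below any given tolerance when $K$ is large. So, for large $K$,

$$|Ds_i|\le\varepsilon,\qquad |v^i-\sigma^i|_1\le\frac1{4\Omega},\qquad |q(\zeta,v^i,w)-f|_1\le\frac{2\varepsilon}3. \tag{1.5}$$

Started at $s=s_i(\zeta,w)$, the recursion (1.3) returns $v=v^i(\zeta,w)$ and $\Omega^3u=w$. Differentiating the last identity gives $\partial_ws_i\ne0$.

Conversely, suppose that $p(\zeta,s)<U(\zeta)$. By (1.4), $s=s_i(\zeta,w)$ for some $i$, with $w=\Omega^3u$. If $|w|\ge\Omega$, then (1.5) and $T\ge0$ give $p\ge f-\varepsilon>U$, a contradiction. This proves ii).

On $W$ we have $|v^i|\le1/(2\Omega)$ and $|u|\le1/(2\Omega)$, so $T\le1/\Omega$. As a function of $(\zeta,w)$, $T$ has gradient bounded by a power of $\Omega$ which depends neither on $e$ nor on the large integer $K$. Hence $|T^e|_1\le\varepsilon/3$ on $W$ for large $e$. Together with (1.5), this proves i). ∎

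The chain rule gives $\partial_wp_i=\partial_sp\,\partial_ws_i$ and $\nabla_\zeta p_i=\nabla_\zeta p+\partial_sp\,\nabla_\zeta s_i$. So, at $s=s_i(\zeta,w)$,

$$|p-f|\le\varepsilon,\qquad \max\{|\partial_wf|,\ |\nabla_\zeta p-\nabla_\zeta f|\}\le\varepsilon\,(1+|\partial_sp|). \tag{1.6}$$

The last tool is the regularization of Lasry and Lions [11], whose gradients were studied by Benoist [2]. We apply it to a homogenized function, to obtain smoothness in the regularization parameter as well.

**1.3 Proposition.** Let $m:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. There is a $C^1$ semialgebraic function $F(x,t)\ge m(x)$ on $\mathbb R^n\times\mathbb R$ with the following property. Whenever $x\to\bar x$ and $|t|\to\infty$, one has $F\to m(\bar x)$ and $\partial_tF\to0$, and $\nabla_xF$ stays bounded with all its cluster points in $\partial_Cm(\bar x)$.

*Proof.* First suppose that $m$ is Lipschitz and has compact support. Put $\mu(\xi,\rho)=\rho\,m(\xi/\rho)$ for $\rho>0$, and $\mu=0$ for $\rho\le0$. This function is Lipschitz on $\mathbb R^{n+1}$, say with constant $L$. Set

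$$\mu^+(a)=\sup_b\{\mu(a+b)-|b|^2/2\},\qquad \nu(u)=\inf_a\{\mu^+(u+a)+|a|^2\}.$$

Then $\nu$ is semialgebraic and $L$-Lipschitz, and $|\nu-\mu|\le L^2$. It is $C^1$, because $|u|^2-\nu(u)$ is the conjugate of the strongly convex function $\mu^++|\cdot|^2$, evaluated at $2u$. The two extrema may be restricted to $|b|\le2L$ and $|a|\le L$, so

$$\nu(u+h)-\nu(u)\le\sup_{|c|\le3L}\{\mu(u+c+h)-\mu(u+c)\}. \tag{1.7}$$

With $\rho=1+t^2$, put $F(x,t)=(\nu(\rho x,\rho)+L^2)/\rho$. Then $m\le F\le m+2L^2/\rho$, and

$$\nabla_xF=\nabla_\xi\nu,\qquad \partial_tF=\frac{2t}{\rho}\big(\langle\nabla_\xi\nu,x\rangle+\partial_\rho\nu-F\big)\to0.$$

For $|c|\le3L$, the point $(\rho x,\rho)+c$ has the form $(\rho'x',\rho')$, where $x'\to\bar x$ and $\rho'\to\infty$ uniformly in $c$. Taking $h$ parallel to $(e,0)$ in (1.7) gives $\limsup\langle\nabla_xF,e\rangle\le m^\circ(\bar x;e)$ for every $e\in\mathbb R^n$. This settles the first case.

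In general, let $\theta(x)=x/\sqrt{1+|x|^2}$ and $\omega(x)=(2+|x|^2)^N$. Define $m_0=(m/\omega)\circ\theta^{-1}$ on the open unit ball, and $m_0=0$ elsewhere. By (G1), applied to $m$ and to its local Lipschitz modulus, $m_0$ is Lipschitz for large $N$. Let $F_0$ be associated with $m_0$, and take $F(x,t)=\omega(x)F_0(\theta(x),t)$. The conclusion follows from the identity

$$\partial_Cm(x)=m_0(\theta(x))\nabla\omega(x)+\omega(x)D\theta(x)^T\partial_Cm_0(\theta(x)).\qquad ∎$$

## 2. Multipliers of polynomial marginal functions.

Let $p$ be a polynomial on $\mathbb R^n\times\mathbb R^k$ whose marginal function $m=\inf_yp(\cdot,y)$ is finite and locally Lipschitz. We write $x^*\in\Lambda_p(\bar x)$ if there is a sequence $(x_j,y_j)$ such that

$$x_j\to\bar x,\qquad p(x_j,y_j)\to m(\bar x),\qquad \nabla p(x_j,y_j)\to(x^*,0). \tag{2.1}$$

This is the set given by [1, Theorem 2.1] for $g(y,r)=r$ and $G(x)=\{(y,p(x,y)):y\in\mathbb R^k\}$. Indeed, $\partial_Ag=\{(0,1)\}$, while $x^*\in D_A^*G(x,(y,r))(y^*,r^*)$ means that $x^*=r^*\nabla_xp$ and $y^*=-r^*\nabla_yp$. We read that theorem as a statement about each $x^*\in\partial_Am(\bar x)$, with no convergence required of the decision variables, since the infimum need not be attained. It then says that

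$$\partial_Am(\bar x)\subset\Lambda_p(\bar x). \tag{2.2}$$

Here is a short justification in our setting. The set $Gr\Lambda_p$ is a slice of the closure of the image of $(x,y)\mapsto(x,\nabla p,p-m)$, so it is closed and semialgebraic. It is therefore enough to treat a Fréchet subgradient $x^*$ at $\bar x$. Take a $C^1$ function $\varphi$ with $\nabla\varphi(\bar x)=x^*$ such that $m-\varphi$ is minimal at $\bar x$ over a closed ball $B$ centered at $\bar x$ [13, Proposition 8.5]. Apply Ekeland's principle to $p-\varphi$ on $B\times\mathbb R^k$, starting from points $(\bar x,y)$ with $p(\bar x,y)$ close to $m(\bar x)$. This gives (2.1).

Necessary conditions along unbounded minimizing sequences have been developed by Pham [12] and by Kim, Nguyen and Pham [9]. It is also known that Sard's theorem can fail along such sequences unless the decay of the gradient is weighted (see Kurdyka, Orro and Simon [10]). The closest realization theorem that we know is due to Bolte, Le, Pauwels and Vaiter [4, Theorem 2.12]: every semialgebraic function is the value function of a polynomial bilevel program. That theorem uses two levels of optimization and does not concern multipliers.

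Our two main results give a construction and a matching lower bound.

**2.1 Theorem.** Let $m:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. Let $\Lambda:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed semialgebraic graph and satisfy $\partial_Cm(x)\subset\Lambda(x)$ for all $x$. Then there is a polynomial $p$ on $\mathbb R^n\times\mathbb R^{n+2}$ such that, for every $x$,

$$\inf_yp(x,y)=m(x),\qquad \Lambda_p(x)=\Lambda(x),$$

and the infimum is not attained.

**2.2 Theorem.** Let $p$ be a polynomial on $\mathbb R^n\times\mathbb R^k$ whose marginal function is finite and locally Lipschitz. Then $\dim Gr\Lambda_p\le n+k-1$. If all the sets $\Lambda_p(x)$ are bounded, then

$$\dim Gr\Lambda_p\le\max\{n,\ n+k-2\}.$$

In particular, if these sets are bounded and $Gr\Lambda_p$ has an interior point, then $k\ge n+2$.

For example, the pair $m=0$, $\Lambda\equiv\{x^*:|x^*|\le1\}$ is realized with $n+2$ decision variables and with no fewer.

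*Proof of Theorem 2.1.* The decision variable is $y=(\eta,t,s)\in\mathbb R^n\times\mathbb R\times\mathbb R$, and we put $\zeta=(x,\eta,t)$. We first build a quartic in an auxiliary variable $w$. Its minimum at $w=0$ carries $m$. Further critical points appear near $w=1$ when a trial multiplier belongs to $\Lambda$.

*Step 1: the construction.* Take $F$ from Proposition 1.3 and put

$$\rho=1+t^2,\qquad z=\eta+\rho x,\qquad A=\frac{2+|z|^2}{2\rho}.$$

Then $\rho\le\Omega-1$, $|z|\le\Omega^2$ and $1/\rho\le A\le\Omega^4$. Moreover

$$\nabla_xA=z,\qquad \nabla_\eta A=z/\rho,\qquad \partial_tA=2t(\langle z,x\rangle-A)/\rho. \tag{2.3}$$

Let $\Delta(\zeta)$ be the distance from $(x,\nabla_xF(x,t)+z)$ to $Gr\Lambda$. It is a continuous semialgebraic function. By Proposition 1.1, choose $\delta_0\in\mathcal T$ with $\Delta-3/\rho<\delta_0<\Delta-1/\rho$. By (G1), choose $N\ge1$ such that $\delta:=\Omega^{-N}\delta_0$ satisfies $|\delta|_1\le\Omega^{-6}$. Then

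$$\Delta=0\ \Rightarrow\ \delta<-\Omega^{-N-1},\qquad\qquad \delta\le\Omega^{-N-1}\ \Rightarrow\ \Delta<4/\rho. \tag{2.4}$$

Define

$$\Phi=3w^4-8w^3+6(1+\delta)w^2,\qquad f(\zeta,w)=F(x,t)+\frac1\rho+A\Phi.$$

Since $|\delta|\le1/64$, we have $\Phi\ge w^2/2$. Also

$$\partial_wf=12Aw\big((w-1)^2+\delta\big),\qquad \nabla_\zeta f=\nabla_\zeta\Big(F+\frac1\rho\Big)+\Phi\nabla A+6Aw^2\nabla\delta, \tag{2.5}$$

and $A|\nabla\delta|\le\Omega^{-2}$.

For $|w|\ge\Omega$ we have $f\ge m+\Omega^2/(2\rho)\ge m+2$. So Proposition 1.2 applies with $U=m+1$ and $\varepsilon=\Omega^{-N-3}$. Let $p$ be the resulting polynomial. At every point, either $p\ge m+1$ or $p\ge f-\varepsilon$. Hence

$$p(x,y)\ge m(x)+\frac1{2\rho}. \tag{2.6}$$

*Step 2: approximate critical points of $f$.* Consider a sequence of points $(\zeta,w)$ with $|t|\to\infty$ and $|\partial_wf|\le2\varepsilon$. By (2.5),

$$|w|\,\big|(w-1)^2+\delta\big|\le\Omega^{-N-2}/6.$$

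After passing to a subsequence, one of the following holds.

(a) $|w|\le1/2$. Then $(w-1)^2+\delta>1/6$, so $|w|\le\Omega^{-N-2}$. By (2.3) and (2.5), $\nabla_xf-\nabla_xF\to0$.

(b) $|w|>1/2$. Then $|(w-1)^2+\delta|\le\Omega^{-N-2}$. Hence $w\to1$ and $\Phi\to1$, and $\Delta\to0$ by (2.4). Moreover $\nabla_xf-\nabla_xF-\Phi z\to0$.

*Step 3: the value of $p$ and the inclusion $\Lambda\subset\Lambda_p$.* Fix $\bar x$ and $x^*\in\Lambda(\bar x)$; this set is nonempty. Take $x=\bar x$, let $t\to+\infty$, and choose $\eta$ so that $z=x^*-\nabla_xF(\bar x,t)$. Then $z$ is bounded, $A\to0$ and $\Delta=0$. By (2.4) and (2.5),

$$\partial_wf(\zeta,1)=12A\delta<-\varepsilon,\qquad \partial_wf(\zeta,2)=24A(1+\delta)>\varepsilon.$$

Thus $\partial_wp_1(\zeta,w)=0$ for some $w\in(1,2)$. Since $\partial_ws_1\ne0$, we have $\partial_sp=0$ at $s=s_1(\zeta,w)$.

By (1.6), $|\partial_wf|\le\varepsilon$, so we are in case (b). Equations (2.3) and (2.5), with Proposition 1.3, give

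$$f\to m(\bar x),\qquad \nabla_xf\to x^*,\qquad \nabla_\eta f\to0,\qquad \partial_tf\to0.$$

By (1.6), the same limits hold for $p$. In view of (2.6), $\inf_yp(\bar x,y)=m(\bar x)$, the infimum is not attained, and $x^*\in\Lambda_p(\bar x)$.

*Step 4: the inclusion $\Lambda_p\subset\Lambda$.* Take a sequence satisfying (2.1). By (2.6), $|t|\to\infty$. Eventually $p<m+1$ and $|\partial_sp|\le1$. Proposition 1.2 ii) and (1.6) then provide numbers $w$ with $|\partial_wf|\le2\varepsilon$ and $\nabla_xf\to x^*$.

In case (a), $\nabla_xF\to x^*$, so $x^*\in\partial_Cm(\bar x)\subset\Lambda(\bar x)$. In case (b), $z$ is bounded, because $\nabla_xF$ is bounded and $\Phi\to1$. Hence $\nabla_xF+z\to x^*$. Since $\Delta\to0$ and $Gr\Lambda$ is closed, $x^*\in\Lambda(\bar x)$. ∎

The lower bound uses a rescaling that produces polynomial families of limits. This idea comes from Jelonek's study [8] of the set where a polynomial map fails to be proper.

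*Proof of Theorem 2.2.* Stratify $\mathbb R^n$ so that $m$ is $C^1$ on each stratum. Let $E$ be the set of pairs $(x,x^*)$ such that the orthogonal projection of $x^*$ on the tangent space of the stratum through $x$ is the gradient of $m$ along that stratum. This semialgebraic set has dimension $n$. It contains $(x,\nabla q(x))$ whenever $q$ is a polynomial with $q\ge m$ and $q(x)=m(x)$.

Let $Z$ be the image of the map

$$(x,y)\mapsto\Big(x,\ \nabla_xp,\ \nabla_yp,\ p-m(x),\ \frac1{1+|y|^2}\Big),$$

and let $S=\{(x,x^*,y^*):(x,x^*,y^*,0,0)\in\overline Z\}$. We have $\dim Z\le n+k$, and the last coordinate is positive on $Z$. Hence $\dim S\le n+k-1$.

Take $(\bar x,x^*)\in Gr\Lambda_p\setminus E$ and a sequence as in (2.1). No subsequence of the polynomials $p(\cdot,y_j)$ has bounded coefficients. Otherwise a limit $q$ would satisfy $q\ge m$, $q(\bar x)=m(\bar x)$ and $\nabla q(\bar x)=x^*$, which would put $(\bar x,x^*)$ in $E$. In particular $|y_j|\to\infty$, so $(\bar x,x^*,0)\in S$. This proves the first bound.

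Now suppose that $\Lambda_p(\bar x)$ is bounded, and put

$$\omega_j(r)=\max_{|u|\le r}|\nabla p(x_j+u,y_j)-\nabla p(x_j,y_j)|,$$

where $\nabla p$ is the full gradient. For each $r>0$ we have $\omega_j(r)>1$ for all large $j$. Otherwise a subsequence of $p(\cdot,y_j)$ would be bounded on a ball, and so would have bounded coefficients. Hence there are $r_j\to0$ with $\omega_j(r_j)=1$ for large $j$.

The polynomial maps $u\mapsto\nabla p(x_j+r_ju,y_j)$ have bounded degree and are uniformly bounded on the unit ball. A subsequence converges locally uniformly on $\mathbb R^n$ to a polynomial map $(\gamma_1,\gamma_2)$. This map is nonconstant, and $\gamma_1(0)=x^*$, $\gamma_2(0)=0$. For each $u$,

$$p(x_j+r_ju,y_j)-p(x_j,y_j)=O(r_j).$$

Therefore $(\bar x,\gamma_1(u),\gamma_2(u))\in S$ for every $u\in\mathbb R^n$.

If $\gamma_2$ vanished identically, $\Lambda_p(\bar x)$ would contain the range of the nonconstant polynomial map $\gamma_1$, which is unbounded. So $\gamma_2(u)\ne0$ for some $u$ arbitrarily near $0$. Consequently $(\bar x,x^*,0)$ belongs to $\overline{S_1}\setminus S_1$, where $S_1=S\cap\{y^*\ne0\}$. This set has dimension at most $n+k-2$, which proves the second bound. The last assertion follows on taking $\dim Gr\Lambda_p=2n$. ∎

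Boundedness cannot be omitted from the second bound. The polynomial $p(x,\eta,t)=|\eta+tx|^2$ has $k=n+1$ and $m=0$. Choosing $\eta+tx=x^*/(2t)$ and letting $t\to\infty$ shows that $\Lambda_p\equiv\mathbb R^n$.

We can now say in what sense Allali's estimate is optimal.

**2.3 Corollary.**

i) Let $m:\mathbb R^n\to\mathbb R$ be locally Lipschitz and let $\Lambda:\mathbb R^n\rightrightarrows\mathbb R^n$. Suppose that $\Lambda$ has convex values, or that $\partial_Am=\partial_Cm$ everywhere (as for Clarke regular $m$). Then some polynomial $p$ has marginal function $m$ and $\Lambda_p=\Lambda$ if and only if $m$ is semialgebraic, $Gr\Lambda$ is closed and semialgebraic, and $\partial_Am(x)\subset\Lambda(x)$ for all $x$.

ii) Let $K\subset\mathbb R^n$ be closed and semialgebraic, and let $x^*\in K$. There is a polynomial $p$ with $\Lambda_p\equiv K$ whose marginal function satisfies $\partial_Am\equiv\{x^*\}$.

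*Proof.* In i), necessity follows from the Tarski–Seidenberg theorem, (2.2) and the justification after it. Under either additional hypothesis, $\partial_Am\subset\Lambda$ implies $\partial_Cm\subset\Lambda$, so Theorem 2.1 gives sufficiency. For ii), apply Theorem 2.1 to $m=\langle x^*,\cdot\rangle$. ∎

By ii), knowledge of the whole multifunction $\Lambda_p\equiv K$ does not allow a single element of $K$ to be removed from the estimate (2.2).

If we only ask that the multipliers stay within the Clarke subdifferential, the number of variables no longer depends on $n$.

**2.4 Corollary.** Let $m:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. There is a polynomial $p$ on $\mathbb R^n\times\mathbb R^2$ with marginal function $m$ such that

$$\partial_Am(x)\subset\Lambda_p(x)\subset\partial_Cm(x)\qquad\text{for all }x.$$

In particular, (2.2) is then an equality everywhere if $m$ is Clarke regular. One decision variable does not suffice in general.

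*Proof.* Take $F$ from Proposition 1.3 and $\rho=1+t^2$. Apply Proposition 1.2 with

$$\zeta=(x,t),\qquad f=F+1/\rho+w^2,\qquad U=m+1,\qquad \varepsilon=\Omega^{-2}.$$

Inequality (2.6) holds as before. Taking $w=0$ and $t\to\infty$ shows that the marginal function of $p$ is $m$. Along any sequence satisfying (2.1), we have $|t|\to\infty$ by (2.6), and $\nabla_xp-\nabla_xF\to0$ by (1.6). This gives the second inclusion, and the first is (2.2).

A polynomial in one variable that is bounded below attains its infimum. So if $k=1$, the function $m$ is touched from above at every point by a polynomial. This fails for $m(x)=|x|$ at the origin. ∎

## References

[1] **K. Allali**, Approximate subdifferentials of marginal functions: the Lipschitzian case, Proc. 9th WSEAS Int. Conf. on Applied Mathematics, Istanbul (2006), 453-459.

[2] **J. Benoist**, Convergence de la dérivée de la régularisée de Lasry-Lions, C. R. Acad. Sci. Paris Sér. I 315(1992), 941-944.

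[3] **J. Bochnak, M. Coste and M.-F. Roy**, Real Algebraic Geometry, Springer, Berlin (1998).

[4] **J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter**, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.

[5] **G. Efroymson**, The extension theorem for Nash functions, Lecture Notes in Math. 959, Springer (1982), 343-357.

[6] **J. F. Fernando and C. Ueno**, A short proof for the open quadrant problem, arXiv:1502.07866.

[7] **L. González-Vega, H. Lombardi and L. Mahé**, Virtual roots of real polynomials, J. Pure Appl. Algebra 124(1998), 147-166.

[8] **Z. Jelonek**, Geometry of real polynomial mappings, Math. Z. 239(2002), 321-333.

[9] **D. S. Kim, M. T. Nguyen and T. S. Pham**, Subdifferentials at infinity and applications in optimization, arXiv:2307.15861.

[10] **K. Kurdyka, P. Orro and S. Simon**, Semialgebraic Sard theorem for generalized critical values, J. Differential Geom. 56(2000), 67-92.

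[11] **J.-M. Lasry and P.-L. Lions**, A remark on regularization in Hilbert spaces, Israel J. Math. 55(1986), 257-266.

[12] **T. S. Pham**, Optimality conditions for minimizers at infinity in polynomial programming, arXiv:1706.00234.

[13] **R. T. Rockafellar and R. J.-B. Wets**, Variational Analysis, Springer, Berlin (1998).

[14] **M. Shiota**, Nash Manifolds, Lecture Notes in Math. 1269, Springer (1987).
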